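# Tolerating Modelling Errors in Episodic RL via Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract model of a domain can speed up Reinforcement Learning (RL) by supplying a potential for Reward Shaping. Such models are rarely exact, and the potential is fixed before their errors are discovered. We ask how many errors a potential can tolerate. The usual choice, the abstract value function, tolerates none in the worst case: one wrong transition can make exploration exponentially slow for every learner. We propose a different potential, which measures how often each abstract state lies on the best route when the model is damaged at random. Suppose that a route of length $D$ works once $k$ errors are removed. Then ordinary Q-learning with this potential reaches the goal in $\binom{D+k}{k}$ episodes, up to polynomial factors that do not depend on the number of abstract states. The same potential serves every $k$ and $D$, and the ground dynamics may be stochastic. We prove that this rate is optimal among all algorithms. For greedy learners, no potential improves on it even when every error is visible as a blocked transition.

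## 1 Introduction

When rewards are sparse, an RL agent may spend most of its samples looking for the first one. Prior knowledge can shorten this search, and it is often available as a coarse model, such as the graph of the rooms of a building. Cipollone et al. (2023) solve the coarse model and use its optimal value function as a potential for Reward Shaping (RS). One learner explores with the shaped rewards, while a second learns the original task from the same transitions.

In this scheme, information flows in one direction. The abstraction is reduced to one number per abstract state and is never consulted again. This makes the method easy to apply, but the abstract plan cannot be revised when it fails. Cipollone et al. tested the consequences by adding one and then two unachievable transitions to an eight-room abstraction. Learning became slower, but it remained faster than uninformed exploration.

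In this paper, we ask what this experiment becomes in general. *If an abstraction has $k$ errors in unknown places, how fast can exploration be, and which potential achieves that speed?* The answer is not the abstract value function. It is a probability distribution over the places that the agent may need to cross. For small $k$, each error then multiplies the worst-case cost by about the length of the route.

Our contributions are: (i) a finite-time bound for shaped Q-learning with an arbitrary nonnegative potential, which need not approximate any value function; (ii) the *traffic potential*, which tolerates $k$ errors on routes of length $D$ at a cost proportional to $\binom{D+k}{k}$; (iii) a variant for deterministic navigation that does not depend on the start state; (iv) lower bounds that match this cost up to polynomial factors.

## 2 Preliminaries

**Goal MDPs.** The ground model $\mathcal M$ is a finite Markov Decision Process (MDP) with discount $\gamma\in(0,1)$, whose action sets may depend on the state. Entering a goal state gives reward 1 and ends the episode. All other rewards are 0. Episodes start from a non-goal state $s_0$. The *ground value* of a set $C\ni s_0$ of non-goal states is the optimal discounted return from $s_0$ when the episode is stopped upon leaving $C$.

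**Reward Shaping.** A potential is a function $\Phi\ge0$ on states that vanishes on goals. It changes the reward $r$ of a transition from $s$ to $s'$ into $r+\gamma\Phi(s')-\Phi(s)$ (Ng, Harada, and Russell 1999). We define its *mass* as $\|\Phi\|:=\sum_{(s,a)}\Phi(s)$, summed over all state–action pairs.

**Shaped Q-learning.** Run Q-learning on the shaped rewards from a zero table, and add $\Phi(s)$ to every entry of each state $s$. This does not change the greedy actions. The resulting table follows (Wiewiora 2003)

$$Q_0(s,a)=\Phi(s),\qquad Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma V(s')\big),\tag{1}$$

where $V(s):=\max_aQ(s,a)$ and $V=0$ on goals. We use this form throughout. Actions are $\epsilon$-greedy, possibly with $\epsilon=0$. A timeout does not alter the last update of the episode, so the shaping is not return-invariant, in the terminology of Cipollone et al.

## 3 Framework

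We consider two adjacent layers of a hierarchy. An abstraction consists of a deterministic goal MDP $\bar{\mathcal M}$, viewed as a directed graph with one goal, and a mapping $\phi$ from ground to abstract states. Exactly the ground goals are mapped to the abstract goal. We call the other $N$ abstract states *rooms*. Each room contains at most $b$ ground state–action pairs, and our potentials are constant within each room.

Each abstract transition is labelled with a *door*, which stands for the modelling assumption it relies on. In a *navigation abstraction*, all doors are distinct. Shared doors arise when a map is composed with a task automaton, since each automaton state has its own copy of every physical transition.

A *route* is a simple path to the abstract goal, starting from $\phi(s_0)$ unless stated otherwise. Routes are ordered by length and then lexicographically. For a set $E$ of doors, $P_E$ is the first route that avoids $E$. The ground value of a route is that of the states in its rooms.

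**Definition 1.** The abstraction has *at most $k$ errors, at length $D$ and value $\beta>0$*, if there is a set $E$ of at most $k$ doors such that $P_E$ exists, has at most $D$ transitions, and has ground value at least $\beta$.

Nothing else is required of the ground dynamics. A wrong door may be blocked or slow, or it may have a side effect that the abstraction ignores. The simplest errors are blocked transitions.

**Definition 2.** An *entry state* is $s_0$, or a state that can be entered from another room. The doors in $E$ are *phantom* if:

- $\mathcal M$ is deterministic;
- it moves between abstract states only along abstract transitions that avoid $E$;
- each such transition can be taken from every entry state of its source room, without first leaving that room.

### 3.1 The Abstract Value Function

The potential of Cipollone et al. is $\bar V^*\circ\phi$. A false shortcut can erase from it all information about the true route.

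**Proposition 1.** For every $\ell\ge1$, there is a family of navigation abstractions and ground MDPs with one phantom door, $b=3$ and $D=2\ell+1$, with the following property. Consider any algorithm that knows the abstraction only through $\bar V^*\circ\phi$, and any $t$. On some member of the family, the algorithm reaches the goal within $t$ steps with probability at most $t/2^\ell$.

This holds for every abstract discount and every learner. To obtain robustness, we must change the potential.

## 4 Reward Shaping with Modelling Errors

We first determine what Q-learning needs from a potential. For this purpose, we use episodes of random length.

**Assumption 1.** After each non-goal transition, the episode times out independently with probability $\lambda>0$. Moreover, $0<\alpha\le1/2$ and $\epsilon,\lambda\le(1-\gamma)/4$.

Under this assumption, greedy moves carry the mass of the table back towards $s_0$, where each restart removes some of it. We index steps across episodes, and set $e_t=1$ if an episode ends at step $t$ and $e_t=0$ otherwise.

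**Lemma 1.** Under Assumption 1, for every bounded stopping time $\tau$,

$$(1-\epsilon)\,\mathbb E\sum_{t<\tau}e_tV_{t+1}(s_0)\le\frac{\|\Phi\|}{\alpha}+\mathbb E\sum_{t<\tau}r_t .$$

This and all later statements are proved in the appendix. The lemma says that, without rewards, $V(s_0)$ must decay. The next lemma says that it cannot decay far, if the potential is bounded below along some way to the goal.

**Lemma 2.** Let $C\ni s_0$ have ground value $\beta$, and let $\Phi\ge\theta$ on $C$, with $0<\theta\le1$. For every $\eta>0$ and integer $t_{\max}$, with probability at least $1-|C|\,t_{\max}\exp(-2(1-\gamma)^2\eta^2/\alpha)$,

$$V_t(s_0)\ge\theta(\beta-\eta)\qquad\text{for all }t\le t_{\max}.$$

If $\mathcal M$ is deterministic, then $V_t(s_0)\ge\theta\beta$ for all $t$.

Together, the two lemmas force rewards to arrive.

**Theorem 1.** Let Assumption 1 hold, and let $C,\beta,\theta$ be as in Lemma 2. Fix $n\ge1$, $\eta\in(0,\beta)$ and $\delta\in(0,1)$ such that

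$$\alpha\le\frac{2(1-\gamma)^2\eta^2}{\ln\big(|C|n/(\lambda\delta^2)\big)}.\tag{2}$$

Then the number $X_n$ of the first $n$ episodes that reach a goal satisfies

$$\Pr(X_n=0)\le2\delta+\frac{\|\Phi\|/\alpha+1}{(1-\epsilon)\,\theta(\beta-\eta)\,n},\qquad
\frac{\mathbb E X_n}{n}\ge(1-\epsilon)(1-2\delta)\,\theta(\beta-\eta)-\frac{\|\Phi\|}{\alpha n}.$$

If $\mathcal M$ is deterministic, both bounds hold with $\eta=\delta=0$, and (2) is not needed.

The cost is governed by $\|\Phi\|/\theta$, the total mass divided by the lowest potential on one working route. A robust potential should therefore distribute a fixed mass over the routes that might turn out to work.

### 4.1 The Algorithm

Draw $p$ uniformly from $[0,1]$, and put each door in a set $\omega$ independently with probability $p$. We call $\omega$ a *random damage*.

**Definition 3.** The *traffic* of a room $u$ is

$$w(u):=\mathbb E\left[\frac{\mathbb I(u\in P_\omega)}{|P_\omega|}\right],$$

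where $|P_\omega|$ is the number of rooms on the route, and the ratio is 0 if no route survives. The *traffic potential* with scale $L\ge1$ is $\Phi(s):=\min\{1,L\,w(\phi(s))\}$.

From now on, let

$$B:=D\,(D+k+1)\binom{D+k}{k}.$$

**Lemma 3.** We have $\sum_uw(u)\le1$. If $|E|\le k$ and $P_E$ has at most $D$ transitions, then $\Pr(P_\omega=P_E)\ge D/B$, and $w\ge1/B$ on the rooms of $P_E$.

It is now possible to state the main upper bound.

**Theorem 2.** Suppose that the abstraction has at most $k$ errors, at length $D$ and value $\beta$. Run shaped Q-learning with the traffic potential, under Assumption 1.

1. Let $L=1$. With probability at least $4/5$, a goal is reached within $n=\lceil54\,bB/(\alpha\beta)\rceil$ episodes. This holds for every $\alpha\le1/2$ if $\mathcal M$ is deterministic. For general $\mathcal M$, it holds with $\alpha=c(1-\gamma)^2\beta^2/\ln(bB/(\lambda\beta))$, where $c>0$ is an absolute constant.
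2. Let $L\ge B$, $\eta\in(0,\beta)$ and $n\ge Lb/(\alpha\eta)$. If $\mathcal M$ is deterministic, or (2) holds with $|C|=bD$ and $\delta=\eta$, then $\mathbb EX_n/n\ge\beta-\epsilon-4\eta$.

The potential in the first part has no parameters, and neither bound depends on $N$. The second part shows that a larger scale also makes successes frequent. On the instances of Proposition 1, with $\alpha=1/2$, $\gamma=1-1/D$ and $\lambda=1/(4D)$, the cost falls from $2^{\Omega(D)}$ steps to $O(D^4)$.

Algorithm 1 estimates the traffic in polynomial time, without ground samples. With probability at least $1-\delta$, its output is at least $1/(4B)$ on $P_E$. Theorem 2 then holds with $4B$ in place of $B$.

> **Algorithm 1: Traffic estimation**
>
> **Input:** $\bar{\mathcal M}$, the start room, confidence $\delta$
>
> 1. Set $\hat w\leftarrow0$ and $m\leftarrow\lceil8N\ln(1/\delta)\rceil$.
> 2. Repeat $m$ times: draw $\omega$ and compute $P_\omega$ by breadth-first search. If it exists, add $1/(m|P_\omega|)$ to $\hat w$ at each of its rooms.
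> 3. Return $(\hat w+1/N)/2$.

Every function $f$ from rooms to $[0,1]$ is the optimal value function of an abstract goal MDP. It suffices to let room $u$ move to the goal with probability $f(u)$, and to a new sink otherwise. Hence the traffic potential fits the two-learner procedure of Cipollone et al. without further changes.

### 4.2 Unknown Start State

Unlike $\bar V^*$, the traffic depends on the start room. Averaging it over all starts would cost a factor $N$ in Theorem 2. In deterministic navigation we can avoid this loss, provided that no room is cut off from the goal.

The difficulty is that a detour, once it is given a high potential, attracts the agent and may itself be blocked. We therefore let the detours generate traffic in turn, and take a fixed point of this process. For this result we use *monotone Q-learning*. It is greedy, breaks ties by a fixed order, and replaces the update in (1) with

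$$Q(s,a)\leftarrow\min\{Q(s,a),\,r+\gamma V(s')\}.$$

**Theorem 3.** Fix $b$, $D$, $\gamma$ and a navigation abstraction with at most $\Delta$ transitions leaving each room. There are a potential and an episode length $H=O(b\Delta D\log(2N))$ with the following property, for every $k$.

Take any ground MDP and start state for which the abstraction has at most $k$ phantom doors. Suppose that every room has a route of length at most $D$ that avoids them. Then monotone Q-learning reaches the goal within

$$O\big(b\Delta H\,(H^2+kD^2B)\big)$$

episodes.

The binomial factor is unchanged, and the dependence on $N$ is polylogarithmic.

## 5 Optimality

For general errors, the binomial factor is necessary for every algorithm, including those that keep the abstract model and replan.

**Proposition 2.** For all $D\ge2$ and $k\ge1$, there are an abstraction and a family of deterministic ground MDPs with $b\le k+1$, each with at most $k$ errors at length $D$ and value $\gamma^{D-1}$, with the following property. For every algorithm and every $n$, on some member of the family, the probability of reaching the goal within $n$ episodes is at most $n/\binom{D+k-1}{k}$.

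On this family, with $\alpha=1/2$ and $\gamma=1-1/D$, Theorem 2 is optimal within a factor $O(k(D+k)^2)$.

The errors in Proposition 2 are silent: a route fails at its last step, and the agent does not learn which door was responsible. Phantom doors are much easier for an agent that replans. Each failed route exposes a new phantom door, so exploring $(k+1)D$ rooms is enough. One could hope that a well-chosen potential does as well. We show that none does, for a broad class of learners.

**Definition 4.** A *greedy learner with rate $\alpha$* starts from $Q_0=\Phi$ and always executes a maximizing action, with ties broken uniformly at random or by a fixed order. It applies update (1) to each executed transition. The step size is in $[\alpha,1]$ when the target is below the entry, and in $[0,1]$ otherwise. The learner may also replay observed transitions with step sizes in $[0,1]$, and may end episodes at any time.

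This includes the learner of Theorem 2 with $\epsilon=0$ and either tie rule, the learner of Theorem 3, and their versions with experience replay.

**Theorem 4.** Let $k\ge1$, $D\ge3$, $\alpha\in(0,1]$ and $\gamma\ge1/2$. There is an abstract MDP with a fixed start room and the following property. For every potential on its rooms and every greedy learner with rate $\alpha$, there is a ground MDP in which:

- at most $k$ doors are phantom, and $b=O(k+D/\alpha)$;
- the first surviving route has length at most $D$, and can be executed in $O(k+D/\alpha)$ ground steps;
- with probability at least $9/10$, the learner takes at least $J=\binom{D+k-2}{k}$ steps to reach the goal.

If $D\ge2k+2$, the same holds for a navigation abstraction, with $J=\lfloor(D-2)/k\rfloor^k$.

Take $\alpha=1/2$, $1-\gamma=1/(D+k)$ and $\lambda=(1-\gamma)/4$. On these instances $\beta$ is bounded below by a constant, so Theorems 2 and 4 agree up to a fixed power of $D+k$. For navigation abstractions they agree up to a further factor $2^{O(k)}$.

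The proof builds two regions, in which $k-1$ errors can force the route through any chosen room. We force it through the room of lowest potential, and use the last error to block the exit of the other region. The learner then explores all of that region before it gets through the room it has to cross.

## 6 Related Work

The closest work is that of Cipollone et al. (2023). They prove asymptotic convergence and bound the loss of the biased optimal policy, while their evidence on modelling errors is experimental. Canonaco et al. (2024) study when shaping from abstractions preserves the order of policies under finite horizons. Müller and Kudenko (2025) study how a potential interacts with the initial table. None of these works bounds the exploration time in terms of errors in the abstraction.

Finite-time results for heuristics in RL compare the heuristic with the optimal values, or with its own Bellman backup (Cheng, Kolobov, and Swaminathan 2021; Golowich and Moitra 2022; Gupta et al. 2022). In particular, Gupta et al. assume that a multiple of the heuristic dominates $V^*$ everywhere, and avoid the states that it rules out. For search on trees, Banerjee et al. (2023) obtain a cost linear in the number of mispredicted vertices. In Proposition 1, one error mispredicts exponentially many states, and the lower bound applies to all of these methods when they are given $\bar V^*$. Theorem 2 is polynomial on the same instances. Methods that revise the model during learning (Koenig, Tovey, and Smirnov 2003; Jiang 2018) use information that a fixed potential does not provide.

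Several ingredients of our proofs have earlier sources. Koenig and Simmons (1996) analyze goal finding in deterministic domains through the sum of the table, and Lemma 1 descends from their argument. Lemma 2 is a local form of the preservation of optimism under small step sizes (Even-Dar and Mansour 2001). Monotone updates appear in real-time search and in Delayed Q-learning (Strehl et al. 2006).

Random edge deletion is a standard way to cover replacement paths (Weimann and Yuster 2013). The binomial coefficient, and the set family behind Proposition 2, come from the set-pair inequality of Bollobás (1965). Brys et al. (2015) place high potentials along demonstrated trajectories. Search time inversely proportional to a prior probability is the principle of Levin search (Orseau et al. 2018), and the fixed point in Theorem 3 has the form of PageRank.

## 7 Conclusion

We have determined, up to polynomial factors, the worst-case cost of $k$ modelling errors for exploration guided by a fixed potential. The abstract value function can fail with a single error. The traffic potential attains the optimal rate $\binom{D+k}{k}$ with ordinary Q-learning.

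Our bounds concern the learner that explores, not the convergence rate of the learner that observes it. Three questions remain open. Theorem 4 does not cover $\epsilon>0$, for which our only lower bound over all potentials uses silent errors. The factor $2^{O(k)}$ for navigation is unresolved. Finally, we do not know whether Theorem 3 extends to stochastic domains or to the ordinary update.

## A Proofs of formal statements

### A.1 Proposition 1 – one false shortcut

Take a complete binary tree of depth $\ell$, with transitions in both directions and the start at the root. Add a transition from the root to the goal, and a one-way corridor of $\ell+1$ transitions from a leaf $z$ to the goal. The abstract distance to the goal from depth $j$ is $j+1$. So $\bar V^*$ does not depend on $z$.

The ground MDP is the same graph without the root's transition to the goal, and $\phi$ is the identity. Each leaf has a second action, which enters the corridor at $z$ and does nothing elsewhere. Until $z$ is visited, the observations do not depend on $z$. At most $t$ leaves are visited in $t$ steps, so averaging over a uniform $z$ gives the claim. ∎

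### A.2 Lemma 1 – conservation of mass

Let $(s_t,a_t,r_t,s'_t)$ be the transition at step $t$. All entries are nonnegative, so

$$Z_t:=\sum_{(s,a)}Q_t(s,a)-\alpha Q_t(s_t,a_t)\ge0,\qquad Z_0\le\|\Phi\|.$$

By (1),

$$Z_{t+1}-Z_t=\alpha\big(r_t+\gamma V_t(s'_t)-Q_{t+1}(s_{t+1},a_{t+1})\big).\tag{3}$$

We claim that $V_{t+1}(s'_t)\ge(1-\alpha(1-\gamma))V_t(s'_t)$. Indeed, this value can decrease only if $s'_t=s_t$ and $a_t$ is a maximizer. In that case the updated entry equals the right-hand side.

The next action is greedy with probability at least $1-\epsilon$. Given the history up to and including $e_t$, the mean of $Q_{t+1}(s_{t+1},a_{t+1})$ is therefore at least

$$(1-\epsilon)\big[(1-e_t)V_{t+1}(s'_t)+e_tV_{t+1}(s_0)\big].$$

If $s'_t$ is a goal, then $V_t(s'_t)=0$. Otherwise $1-e_t$ has conditional mean $1-\lambda$, and Assumption 1 gives

$$(1-\epsilon)(1-\lambda)(1-\alpha(1-\gamma))\ge1-\epsilon-\lambda-\alpha(1-\gamma)\ge\gamma .$$

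In both cases the continuation term is, in expectation, at least the term $\gamma V_t(s'_t)$ of (3). Let $\mathcal F_t$ be the history up to $(s_t,a_t)$. Then

$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\le\alpha\,\mathbb E\big[r_t-(1-\epsilon)e_tV_{t+1}(s_0)\mid\mathcal F_t\big].$$

Sum over $t<\tau$ and use $Z_\tau\ge0$. ∎

### A.3 Lemma 2 – value at the start

Let $U$ be the optimal value function of the problem that stops upon leaving $C$, with $U=0$ outside $C$. Let $\rho$ be an optimal policy for this problem.

For each $s\in C$, sample in advance the independent outcomes $(r_i,s'_i)$ of the successive executions of $(s,\rho(s))$. The variables $\xi_i:=r_i+\gamma U(s'_i)-U(s)$ have mean zero and lie in an interval of length 1. Define

$$W_0(s):=0,\qquad W_j(s):=(1-\alpha)W_{j-1}(s)+\alpha\xi_j .$$

The squared coefficients of the $\xi_i$ in $W_j(s)$ sum to at most $\alpha/(2-\alpha)\le\alpha$. By Hoeffding's inequality and a union bound, with the stated probability, $W_j(s)\ge-(1-\gamma)\eta$ for all $s\in C$ and $j\le t_{\max}$.

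On this event we prove, by induction on $t\le t_{\max}$, that

$$Q_t(s,\rho(s))\ge\theta\big(U(s)+W_j(s)-\gamma\eta\big)\qquad(s\in C),\tag{4}$$

where $j$ counts the executions of the pair so far. This holds initially, because $U\le1$. If it holds at time $t$, then $V_t\ge\theta(U-\eta)$ on $C$. The same inequality is trivial outside $C$. Since $\theta\le1$, an execution of $(s,\rho(s))$ at time $t$ has target

$$r+\gamma V_t(s')\ge\theta\big(r+\gamma U(s')-\gamma\eta\big)=\theta\big(U(s)+\xi_{j+1}-\gamma\eta\big).$$

So the update preserves (4), and $V_t(s_0)\ge\theta(\beta-\eta)$. In a deterministic MDP all $\xi_i$ vanish, and we may take $\eta=0$. ∎

### A.4 Theorem 1 – arbitrary potentials

Let $t_{\max}=\lfloor n/(\lambda\delta)\rfloor$. Let $\mathcal E$ be the event that the first $n$ episodes end within $t_{\max}$ steps and that the conclusion of Lemma 2 holds. These episodes have expected total length at most $n/\lambda$. Markov's inequality and (2) give $\Pr(\mathcal E)\ge1-2\delta$.

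Apply Lemma 1, stopping after $n$ episodes, after $t_{\max}$ steps, or after the first reward, whichever comes first. We obtain

$$(1-\epsilon)\,n\,\theta(\beta-\eta)\Pr(\mathcal E,\,X_n=0)\le\|\Phi\|/\alpha+1 .$$

If we do not stop at the first reward, we obtain

$$(1-\epsilon)\,n\,\theta(\beta-\eta)\Pr(\mathcal E)\le\|\Phi\|/\alpha+\mathbb EX_n .$$

These inequalities give the two claims. For deterministic $\mathcal M$, use the last part of Lemma 2 and let $t_{\max}\to\infty$. ∎

### A.5 Lemma 3 and Theorem 2 – traffic potential

Each damage contributes a total of at most 1, so $\sum_uw(u)\le1$. If $\omega$ contains $E$ and no door of $P_E$, then $P_\omega=P_E$. This has probability at least

$$\pi:=\int_0^1p^k(1-p)^D\,dp=\frac{k!\,D!}{(D+k+1)!}=\frac DB .$$

Since $P_E$ has at most $D$ rooms, Lemma 3 follows.

The output of Algorithm 1 also sums to at most 1. If $\pi\ge1/N$, the Chernoff bound shows that $P_E$ is drawn at least $m\pi/2$ times, except with probability $e^{-m\pi/8}\le\delta$. If $\pi<1/N$, the uniform term alone exceeds $\pi/2$. In both cases the output is at least $1/(4B)$ on $P_E$.

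For Theorem 2, let $C$ consist of the states in the rooms of $P_E$. Then $|C|\le bD$ and $\|\Phi\|\le Lb$, and we may take $\theta=\min\{1,L/B\}$.

For the first part, set $\eta=\beta/2$ and $\delta=1/20$. Since $\epsilon\le1/4$, Theorem 1 gives

$$\Pr(X_n=0)\le\frac1{10}+\frac{16\,bB}{3\alpha\beta n}\le\frac15 .$$

It remains to check (2) in the stochastic case. Let $\Lambda=\ln(bB/(\lambda\beta))\ge1$. Since $D\le B$ and $\lambda\le1-\gamma$, the logarithm in (2) is $O(\Lambda+\ln(1/c))$. So (2) holds for a sufficiently small absolute constant $c$.

For the second part, $\theta=1$ and $\|\Phi\|/(\alpha n)\le\eta$. Substituting in Theorem 1 gives the claim. ∎

### A.6 Theorem 3 – unknown start state

**The potential.** Let $d(y)$ be the abstract distance from room $y$ to the goal. We may assume $d(y)\le D$, since otherwise the statement is vacuous. Choose a successor $\mathrm{next}(y)$ at distance $d(y)-1$. Let $A(y)$ be the set of rooms obtained by iterating $\mathrm{next}$ from $y$, including $y$.

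Let $P_\omega(x)$ be the first route from $x$ that avoids $\omega$. If it exists and has length at most $D$, let $R_\omega(x)$ be the union of the sets $A(y)$ over its rooms $y$. Otherwise let $R_\omega(x)$ be empty. For a random damage $\omega$, define

$$K(y,u):=D^{-3}\sum_{x\in A(y)}\Pr\big(u\in R_\omega(x)\big).$$

Since $|A(y)|\le D$ and $|R_\omega(x)|\le D^2$, the rows of $K$ sum to at most 1. Hence the system

$$\mu(u)=\frac1N+\frac12\sum_y\mu(y)K(y,u)\tag{5}$$

has a unique solution, and $1/N\le\mu\le2$. Each $R_\omega(x)$ is closed under $\mathrm{next}$ within the rooms, so $\mu$ does not decrease along $\mathrm{next}$. Define the rank $\mathrm{rk}(y):=\lfloor\log_2(2/\mu(y))\rfloor$.

Ignoring directions, every subgraph of rooms has a vertex of degree at most $2\Delta$. So there is a colouring $\chi$ with values in $\{0,\dots,2\Delta\}$ that differs on adjacent rooms. Set

$$h(y):=(2b+1)\Big[(2\Delta+1)\big(2D\,\mathrm{rk}(y)+d(y)\big)+\chi(y)\Big].$$

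We write $h(s)$ for $h(\phi(s))$. The potential is $\Phi=\gamma^h$ on non-goal states, and $H:=\max h+bD+1$. By construction:

- (a) the values of $h$ on adjacent rooms differ by more than $2b$;
- (b) $h(\mathrm{next}(y))<h(y)-2b$ whenever $\mathrm{next}(y)$ is a room;
- (c) $\mathrm{rk}(u)<\mathrm{rk}(y)$ implies $h(u)\le h(y)-2bD$.

**There are few traps.** Let $E$ be the set of phantom doors. If the $\mathrm{next}$-path from $y$ uses a door of $E$, the *anchor* of $y$ is the room where the first such door starts. There are at most $k$ anchors. Call $y$ a *trap* if it has an anchor $x$ and some room of $P_E(x)$ has rank at least $\mathrm{rk}(y)$. All other rooms are *safe*.

Fix an anchor $x$, with $n_x$ traps, and let $u$ minimize $\mu$ on $P_E(x)$. Each of these traps $y$ has $\mu(y)>\mu(u)/2$. It also has $K(y,u)\ge1/(D^2B)$, by Lemma 3 applied to routes from $x$. Then (5) gives $\mu(u)\ge n_x\mu(u)/(4D^2B)$. So there are at most $4kD^2B$ traps in total.

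**Bounds on the table.** We consider only times before the first success. Write $q=\log_\gamma Q$ and $v(s)=\min_aq(s,a)$. The entries are integers, they start at $h(s)$, and they follow $q(s,a)\leftarrow\max\{q(s,a),1+v(s')\}$. For any ground walk $z_0,a_0,\dots,z_m$ that ends in a goal, induction over the updates gives

$$q(z_i,a_i)\le\max_{i\le j<m}\big(j-i+h(z_j)\big).$$

Each room can be crossed from an entry state in at most $b$ steps. Therefore $v(s_0)<H$.

From an entry state $z$ of a safe room, follow $\mathrm{next}$ to the goal or to the anchor $x$, and in the latter case continue along $P_E(x)$. This takes at most $2bD$ steps. By (b) and (c), at all times,

$$v(z)\le h(z)+b.\tag{6}$$

**Prefixes.** The *prefix* of an unsuccessful episode is its trajectory $s_0,\dots,s_j$ up to the first state at which an entry changes. Along it, $i+v(s_i)$ does not increase. So its states are distinct, and such a state occurs before the timeout. The entry that changes was below $H$. Hence each pair ends at most $H$ prefixes, and it suffices to count the rooms that prefixes visit.

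When a prefix enters a safe room $y$ at time $i$, or starts in it with $i=0$, we assign it the *score* $i+h(y)$. This is a positive integer below $H$. Let $\sigma$ be the least score in earlier episodes, initially $\infty$. At most $H$ episodes lower $\sigma$. Consider any other episode. If $\sigma=\infty$, its prefix visits only traps.

Otherwise, let $z_0,a_0,\dots,z_i$ be the *record segment*, the initial part of a prefix that first attained $\sigma$. Let $f_l$ be the value of $l+v(z_l)$ at that time. At all later times,

$$l+q(z_l,a_l)\le\max\{f_l,\sigma+b\}\qquad(l<i).$$

This follows by induction over the updates, because $f_{l+1}\le f_l$, and $i+v(z_i)\le\sigma+b$ by (6).

If $f_l>\sigma+b$, this entry never changes. The other entries only grow, so $a_l$ is still selected. Thus the new prefix follows the record segment until it ends, or until it reaches an index $l$ with $l+v(z_l)\le\sigma+b$.

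Every safe room entered after that index has a score in $[\sigma,\sigma+b]$, since $h\le v$. Two consecutive rooms are entered at most $b$ steps apart, so by (a) they cannot both have scores in this interval. Therefore every room of the prefix is a trap, a room of the record segment, or a successor of one of these.

All record segments together contain at most $H^2$ rooms. The number of unsuccessful episodes is therefore at most

$$H+bH(\Delta+1)(H^2+4kD^2B).\qquad∎$$

### A.7 Proposition 2 – silent errors

Let $\mathcal T(\ell,j)$ be the tree whose rooms are the prefixes of increasing sequences of length $\ell$ from $\{1,\dots,\ell+j\}$. The transition that appends $i$ has door $i$. There are $\binom{i+j}{j}$ prefixes of length $i$. So the tree has $\binom{\ell+j}{j}$ leaves and $\binom{\ell+j+1}{j+1}$ rooms, and its out-degree is at most $j+1$. For each leaf $z$, removing the $j$ doors that do not occur in $z$ leaves $z$ as the only reachable leaf.

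Take $\mathcal T(D-1,k)$, start at its root, and join every leaf to the goal by a new door. In the ground MDP $\mathcal M_z$, each room is one state and all tree transitions work. Each leaf has one action, which reaches the goal at $z$ and does nothing elsewhere.

The $k$ doors absent from $z$ satisfy Definition 1. Each episode tests at most one leaf, and the observations before the first success do not depend on $z$. Averaging over $z$ proves the claim. ∎

### A.8 Theorem 4 – every potential

**Selectors.** Let $\ell=D-2$. A *selector* is a graph with doors, an initial room and some final rooms, such that:

- it has at least $J$ rooms, all within $\ell$ transitions of the initial room, and out-degree at most $k$;
- for each room $u$ there is a set $E_u$ of at most $k-1$ doors such that all initial-to-final paths avoiding $E_u$ contain $u$, and at least one such path has length at most $\ell$.

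The tree $\mathcal T(\ell,k-1)$, with its leaves as final rooms, is a selector with $J=\binom{\ell+k}{k}$. For $E_u$, take the doors absent from some leaf below $u$.

For navigation, let $a=\lfloor\ell/k\rfloor\ge2$. Let $Y_1$ be a directed path of $a$ transitions. Let $Y_{j+1}$ be such a path, with a copy of $Y_j$ attached in parallel to each transition and sharing its two endpoints. Then $Y_j$ has $a^j+1$ rooms, all within $ja$ transitions of the first, and out-degree at most $j$.

A room on the main path lies on every path between the two ends. For a room inside a copy, remove the transition parallel to that copy and continue recursively. This removes at most $j-1$ doors and leaves a path of length at most $ja$. So $Y_k$ is a selector with $J=a^k$.

**The instance.** The abstraction consists of two copies of a selector, with disjoint doors. The final rooms of each copy lead to the goal through one exit door for that copy. Every room also has a *switch* transition, with its own door, to the initial room of the other copy. The start is the initial room of the first copy.

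Given the potential, let $u$ be a room of minimum potential $\theta$. Call the copy that does not contain $u$ the *decoy*. The phantom doors are $E_u$ and the exit door of the decoy. A route of length at most $\ell+2=D$ survives. Every surviving walk to the goal must at some point leave $u$ by a transition other than the switch.

Every room except $u$ is a single ground state, with one action for each surviving transition. Room $u$ contains:

- an entry state $c_0$, with the switch action and a forward action to $c_1$;
- states $c_1,\dots,c_m$, described below;
- an absorbing pit;
- an exit state $c_*$, with the other surviving transitions of $u$.

If $u$ is the start room, then $s_0=c_0$. The goal cannot be reached without visiting $c_*$. If the learner breaks ties by a fixed order, we place the actions that lead to the pit first.

**Case $\theta=0$.** Let $m=\lceil\log_2(10J)\rceil=O(D+k)$. Each of $c_1,\dots,c_m$ has one action to the pit and one that advances, from $c_m$ to $c_*$. Until $c_*$ is visited, all these entries remain zero. So each attempt succeeds with probability at most $2^{-m}$. The probability of a success within $J$ steps is at most $1/10$.

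**Case $\theta>0$.** Let $m=\lfloor2D/\alpha\rfloor+1$ and $\kappa=1-\alpha(1-\gamma)$. Since $\gamma\ge1/2$, we have $\ln(1/\gamma)\le2(1-\gamma)$, and so $\kappa^m<\gamma^D$.

Each of $c_1,\dots,c_{m-1}$ has a single forward action. State $c_m$ has $10m$ actions. One leads to $c_*$, and the others lead to the pit. We consider only times at which $c_*$ and some decoy room $z$ are both unvisited.

*The switch stays attractive.* The entries at $z$ are still at least $\theta$. Fix a path of at most $D$ steps from $c_0$ to $z$ that starts with the switch. By induction over the updates, the pair on this path that is $j$ steps before $z$ has value at least $\gamma^j\theta$. In particular,

$$Q(c_0,\text{switch})\ge\gamma^D\theta.\tag{7}$$

*The forward action decays.* Let $y_i=Q(c_i,\text{forward})/\theta$ for $i<m$, and let $y_m=V(c_m)/\theta$. At $c_m$, untried actions have value $\theta$, and tried ones have a smaller value. Hence $y_m=1$. The inequalities $y_i\ge\gamma y_{i+1}$ hold initially and are preserved by all updates, so no $y_i$ ever increases.

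We claim that after $j$ arrivals at $c_m$, we have $y_i\le\kappa^j$ for all $i\le m-j$. This holds for $j=0$. The next arrival executes every forward action. For $i\le m-j-1$, it gives

$$y_i\le(1-\alpha)\kappa^j+\alpha\gamma\kappa^j=\kappa^{j+1},$$

which proves the claim. After $m$ arrivals, $Q(c_0,\text{forward})\le\kappa^m\theta<\gamma^D\theta$. By (7), the forward action is then no longer selected.

So the learner makes at most $m$ choices at $c_m$ while some decoy room is unvisited. These choices are distinct. They include the action that leads to $c_*$ with probability at most $m/(10m)$. With probability at least $9/10$, the learner therefore visits all the rooms of the decoy before the goal, which takes at least $J$ steps.

In both cases $m=O(k+D/\alpha)$. This gives the stated bounds on $b$ and on the ground length of the route. ∎
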